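\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{fact}{Fact}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\te}{\tilde e}
\newcommand{\one}{\mathbf 1}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}.}

\title{Neural Collapse under Gradient Flow on ReLU Networks of Any Depth:\\ Necessary and Sufficient Conditions on the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trained classifiers often map each class to a single direction in their last hidden layers, a phenomenon known as Neural Collapse (NC). Existing theory mostly either ignores the inputs or proves collapse for special inputs, such as orthogonally separable ones. We determine the datasets on which unregularized gradient flow can produce it. Call the \emph{pole} of a class the direction of the point of its convex hull that is closest to the origin. For ReLU networks with at least two hidden layers, and outside a null set of datasets, some trajectory collapses all hidden layers if and only if each pole is negatively correlated with every sample of the other classes. In that case an explicit identity-like initialization does so, for every depth and every number of classes. Necessity follows from a rigidity theorem: collapse in the last two hidden layers propagates back to the input, with an error bound that does not involve the widths. In particular, these two layers cannot both collapse on positively correlated data, with or without weight decay. Networks with one hidden layer are an exception, and we identify the weaker condition that governs them.
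\end{abstract}

\section{Introduction}
Late in training, the hidden representations of a classifier tend to take a simple form, called \emph{Neural Collapse} (NC)~\cite{papyan}. For ReLU features, Min, Zhu and Vidal~\cite{mzv} describe it by three properties:
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item \emph{Directional collapse}: the features of each class lie on one ray;
\item \emph{Orthogonal class means}: the rays of different classes are orthogonal;
\item \emph{Projected self-duality}: the classifier is obtained by centering these rays.
\end{enumerate}
The structure also appears, approximately, in earlier layers~\cite{rangamani,hesu}. Most explanations replace the output of the early layers by free variables~\cite{mixon,zhu,tirer,suk23}, on the grounds that a deep network can produce any features. This removes the data from the problem. The analysis in~\cite{mzv} keeps the data and proves that gradient flow (GF) on a two-layer ReLU network converges to NC. It requires every pair of samples to be positively correlated within a class and negatively correlated across classes. For more than two classes it also needs a quantitative separation and neurons that start aligned with the data. Weaker assumptions and deeper networks are left open there.

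This raises the question of what NC actually requires from the data. One might expect the requirement to disappear as layers are added. For exact collapse of more than one layer, we show that it does not.

\para{Paper contributions} We study GF with the cross-entropy loss on ReLU networks with $L\ge2$ layers, all of which are trained.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item Theorem~\ref{thm:deep} characterizes the data on which all hidden layers can collapse when $L\ge3$. The condition, \emph{pole separability}, involves one vector per class. When it fails, no width and no initialization gives collapse. When it holds strictly, GF collapses from an explicit open set of initializations.
\item Theorem~\ref{thm:rigid} shows that NC in the last hidden layer, together with orthogonal class means one layer below, forces orthogonal class means in \emph{every} hidden layer. The statement is quantitative and also covers all critical points under weight decay that classify the data correctly.
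\item Theorem~\ref{thm:two} treats $L=2$, where the condition is a system of linear inequalities on the dual variables of $K$ one-vs-rest problems. For large samples from smooth convex classes it reduces to pole separability (Corollary~\ref{cor:large}).
\end{enumerate}

\para{Notations} Norms and inner products are Euclidean or Frobenius. We write $[x]_j$ for the $j$-th entry of $x$, $e_k$ for the standard basis of $\mathbb R^K$, and $\one$ for the all-ones vector. We set $\kappa=\sqrt{K/(K-1)}$ and $\te_k=\kappa(e_k-\one/K)$, a unit vector.

\section{Preliminaries}\label{sec:pre}
\para{Pole separable data} The samples $x_1,\dots,x_n\in\mathbb R^D$ have labels $y_i\in[K]$, with $K\ge2$. The classes $\cI_k=\{i:y_i=k\}$ are nonempty, and $X_k=\{x_i:i\in\cI_k\}$. Let $\gamma_k$ be the distance from the origin to $\conv X_k$. If $\gamma_k>0$, we write the closest point as $\gamma_ku_k$ and call the unit vector $u_k$ the \emph{pole} of class $k$. It satisfies $\min_{i\in\cI_k}\ip{u_k}{x_i}=\gamma_k$, and it is the class-wise max-margin direction of~\cite{phuong,mzv}.

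\begin{definition}\label{def:pole}
The data are \emph{pole separable} if, for all $k$, we have $\gamma_k>0$ and $\ip{u_k}{x_i}\le0$ for all $i\notin\cI_k$. They are \emph{strictly} pole separable if these inner products are negative.
\end{definition}

\begin{remark}
Orthogonally separable data are strictly pole separable, because $\gamma_ku_k\in\conv X_k$. Definition~\ref{def:pole} is much weaker. Let $x_i=\mu_{y_i}+\zeta_i$, where the $\mu_k$ are pairwise negatively correlated, the $\zeta_i$ are orthogonal to all $\mu_k$, and $0\in\conv\{\zeta_i:i\in\cI_k\}$ for each $k$. These data are strictly pole separable however large the $\zeta_i$ are.
\end{remark}

\para{ReLU network} For $\theta=(W_1,\dots,W_L)$ let $h_0(x)=x$, $h_l(x)=\sigma(W_lh_{l-1}(x))$ for $1\le l<L$, and $f(x)=W_Lh_{L-1}(x)\in\mathbb R^K$, where $\sigma$ is the ReLU. A first-layer bias is modeled by a constant positive input coordinate. The columns of $W_L$ are denoted by $v_j$. For $c\ne y_i$ let $q_{ic}=\ip{e_{y_i}-e_c}{f(x_i)}$. The \emph{margin} is $q(\theta)=\min q_{ic}$.

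\begin{definition}
Hidden layer $l$ is \emph{separated} if $\ip{h_l(x_i)}{h_l(x_{i'})}=0$ whenever $y_i\neq y_{i'}$. It is \emph{collapsed} if, in addition, the features of each class are positive multiples of one unit vector.
\end{definition}
Features are nonnegative, so a layer is separated exactly when its class means are orthogonal. Self-duality will be a consequence of collapse (Lemma~\ref{lem:dual}).

\para{Gradient flow} The loss is $\cL=\sum_i\log(1+\sum_{c\ne y_i}e^{-q_{ic}})$, and $p_{ic}=-\partial\cL/\partial q_{ic}$ is the softmax probability of class $c$ at $x_i$. A \emph{solution} is an absolutely continuous curve with $\dot\theta\in-\partial\cL(\theta)$ almost everywhere, where $\partial$ is the Clarke subdifferential. The loss does not increase along solutions~\cite{davis}. A solution \emph{fits} the data if $\cL<\log2$ at some time. Its \emph{limit directions} are the limit points of $\theta/\|\theta\|$.

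We describe subgradients by back-propagation. A \emph{term} $\alpha=(i,c,\xi)$ consists of a sample $i$, a class $c\ne y_i$, and $0/1$ masks $\xi_l$ on the hidden layers. The masks equal $1$ where the preactivation of $x_i$ is positive and $0$ where it is negative. We write $\alpha\in k$ if $y_i=k$. Let $q_\alpha$ be the multilinear function of $\theta$ obtained from $q_{ic}$ by replacing the ReLUs with these masks. With
\[
h_l^\alpha=h_l(x_i),\qquad g_L^\alpha=e_{y_i}-e_c,\qquad g_l^\alpha=\xi_l\odot W_{l+1}^\top g_{l+1}^\alpha,
\]
we have $\nabla_{W_l}q_\alpha=g_l^\alpha(h_{l-1}^\alpha)^\top$. The set $\partial q_{ic}$ lies in the convex hull of these gradients. Hence $\dot\theta$ is a nonnegative combination of the $\nabla q_\alpha$ in which the pair $(i,c)$ has total weight $p_{ic}$.

We call $\theta$ \emph{stationary} if $q(\theta)>0$ and there are $\lambda_\alpha\ge0$ such that
\begin{equation}\label{eq:stat}
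W_l=\sum\nolimits_\alpha\lambda_\alpha\,g_l^\alpha(h_{l-1}^\alpha)^\top,\qquad l=1,\dots,L.
\end{equation}
It is a \emph{KKT point} if, moreover, $\lambda_\alpha>0$ only when $q_{ic}=q(\theta)$. Both notions are invariant under positive scaling. Every critical point of $\cL+\lambda\|\theta\|^2$ with $\lambda>0$ and positive margin is stationary. For unregularized GF we use the following result.

\begin{fact}[Lyu and Li {\cite[Section 4 and Appendix G]{lyuli}}]
Once $\cL<\log2$, the quantity $\tilde\gamma=-\log(e^{\cL}-1)/\|\theta\|^L$, which is at most $q(\theta)/\|\theta\|^L$, is nondecreasing. Moreover $\|\theta\|\to\infty$, and every limit direction is a KKT point.
\end{fact}

\para{Initialization} Our necessity results allow any initialization. The convergence results use the following one. Split each hidden layer into $K$ nonempty groups, and let $\psi_{l,k}$ be the indicator of group $k$ in layer $l$, scaled to unit norm. Fix weights $\rho_k>0$, and vectors $\omega_k$ with $\ip{\omega_{y_i}}{x_i}>0$ and $\ip{\omega_{y_i}}{x_i}\ge\ip{\omega_c}{x_i}$ for all $i,c$.

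\begin{assumption}[Identity-like initialization]\label{ass:init}
For scales $M,A>0$, the point $\theta(0)$ is within distance $A^{-L}$ of
\[
W_1=\frac{M}{A^{L-1}}\sum_k\frac{\psi_{1,k}\omega_k^\top}{\rho_k},\qquad
W_l=A\sum_k\psi_{l,k}\psi_{l-1,k}^\top-\one\one^\top\ \ (1<l<L),\qquad
W_L=A\sum_k\rho_k\te_k\psi_{L-1,k}^\top .
\]
``Large scales'' means $M\ge M_0$ and $A\ge A_0(M)$, with thresholds that may depend on the data and on the choices above.
\end{assumption}

\begin{remark}
If the inputs have a constant coordinate, we may take every $\omega_k$ to be that coordinate vector. The first layer then starts with zero weights and positive biases, and the network starts near the uniform predictor. For pole separable data, $\omega_k=u_k$ is always admissible.
\end{remark}

\section{Main results: When Does GF Produce Neural Collapse?}
\begin{theorem}[NC of GF on deep ReLU networks]\label{thm:deep}
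Let $L\ge3$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \textbf{(Necessity)} For any data and widths, let $\bar\theta$ be a limit direction of a solution that fits the data. Suppose that layer $L-1$ of $\bar\theta$ is collapsed and layer $L-2$ is separated. Then all hidden layers are separated.

Suppose in addition that layer $1$ is collapsed, or that any two samples of the same class are positively correlated. Then the data are pole separable, all hidden layers are collapsed, and
\begin{equation}\label{eq:form}
\bar W_l=\sum_ks_k\,\phi_{l,k}\phi_{l-1,k}^\top,\qquad
s_k^2=\frac{\gamma_k^{-2/L}}{L\sum_c\gamma_c^{-2/L}}.
\end{equation}
Here $\phi_{0,k}=u_k$, $\phi_{L,k}=\te_k$, and $\phi_{l,1},\dots,\phi_{l,K}$ are nonnegative and orthonormal for $0<l<L$.
\item \textbf{(Sufficiency)} Let the data be strictly pole separable and all widths at least $K$. Under Assumption~\ref{ass:init} with $\rho_k=1$ and large scales, every solution fits the data. All its hidden layers are separated from a finite time on, and each of its limit directions has the form~\eqref{eq:form}.
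\end{enumerate}
\end{theorem}

The pole $u_k$ depends only on class $k$, so the datasets that are pole separable but not strictly so form a Lebesgue null set. Since Assumption~\ref{ass:init} allows a ball of initial points, we obtain a dichotomy.

\begin{corollary}\label{cor:iff}
Let $L\ge3$ and let all widths be at least $K$. For almost every dataset the following are equivalent:
(i) the data are pole separable;
(ii) some solution fits the data and has a limit direction in which all hidden layers are collapsed;
(iii) this holds for all solutions starting in some nonempty open set.
\end{corollary}

The next theorem shows that the obstruction is stable. For a hidden layer let $O_l=\max_{y_i\ne y_{i'}}\ip{h_l(x_i)}{h_l(x_{i'})}$ be the \emph{overlap} between classes. For the input and the classifier let
\[
O_0=\max_k\ \min_{p\in\conv X_k}\ \max_{i\notin\cI_k}\ip p{x_i},\qquad
\delta=\sum_j\|v_j\|\min_k\big\|v_j-\|v_j\|\te_k\big\|.
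\]
The classifier of a network that exhibits NC has $\delta=0$.

\begin{theorem}[Collapse propagates backward]\label{thm:rigid}
There is an absolute constant $c_0$ with the following property. Let $L\ge3$, and let $\theta$ be stationary and scaled so that $q(\theta)=1$. Let $R\ge K$ bound all $\|W_l\|^2$, $\|h_l(x_i)\|$ and $\|g_l^\alpha\|$. Then
\[
O_l\le R^{\,c_0(L-l)}\,(O_{L-1}+O_{L-2}+\delta),\qquad 0\le l\le L-1.
\]
\end{theorem}

For $L=2$ we need one-vs-rest versions of the poles. Let $u_k^\circ$ maximize $\min_{i\in\cI_k}\ip u{x_i}$ subject to $\|u\|\le1$ and $\ip u{x_i}\le0$ for $i\notin\cI_k$, and let $\gamma_k^\circ$ be the maximum. If $\gamma_k^\circ>0$, convex duality characterizes $u^\circ_k$ as the feasible unit vector with positive objective that can be written as
\begin{equation}\label{eq:rep}
u_k^\circ=\sum_{i\in\cI_k}a_ix_i-\sum_{i\notin\cI_k}b_{ik}x_i,\qquad a_i,b_{ik}\ge0,
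\end{equation}
with $a_i>0$ only if $x_i$ minimizes $\ip{u_k^\circ}{\cdot}$ on $X_k$, and $b_{ik}>0$ only if $\ip{u_k^\circ}{x_i}=0$. Pole separability is the case where one can take $b=0$.

\begin{definition}\label{def:dom}
The data are \emph{dominantly separable} if all $\gamma_k^\circ>0$ and the coefficients in~\eqref{eq:rep} can be chosen so that
\[
\sum_{c\ne y_i}b_{ic}\le a_i\quad\text{for all }i,\qquad (K-1)\sum_{i\in\cI_k}b_{ic}\le\sum_{i\in\cI_k}a_i\quad\text{for all }k\ne c .
\]
They are \emph{strictly} so if all these inequalities can be made strict, except the first for samples with $a_i=0$.
\end{definition}

\begin{theorem}[NC of GF on two-layer ReLU networks]\label{thm:two}
Let $L=2$.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=0pt]
\item For any width, suppose a solution fits the data and has a limit direction with a collapsed hidden layer. Then the data are dominantly separable, and this direction has the form~\eqref{eq:form} with $u_k^\circ,\gamma_k^\circ$ in place of $u_k,\gamma_k$.
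\item Let the data be strictly dominantly separable and the width equal to $K$. Under Assumption~\ref{ass:init} with $\rho_k=(\gamma_k^\circ)^{-1/2}$ and large scales, every solution fits the data and converges in direction to a network of that form.
\end{enumerate}
\end{theorem}

Definition~\ref{def:pole} and the numbers $\gamma_k^\circ$ also make sense for compact sets in place of the $X_k$.

\begin{corollary}[Large samples]\label{cor:large}
Draw class $k$ i.i.d.\ from a distribution whose support $S_k$ is a convex body with a unique outer normal at each boundary point. Assume the $S_k$ have positive one-vs-rest margins. Almost surely, once all classes are large enough, the following holds. If the $S_k$ are strictly pole separable, so is the sample. If they are not pole separable, the sample is not dominantly separable. In the latter case no solution that fits the data collapses all hidden layers, at any depth $L\ge2$.
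\end{corollary}

\para{Consequences for NC}
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item (\emph{Early layers do not act as free features}) Suppose all samples of different classes have inner product at least $\mu>0$, as for nonnegative pixel values with a constant coordinate. Then $O_0\ge\mu$, so every stationary network has $O_{L-1}+O_{L-2}+\delta\ge\mu R^{-c_0L}$. The exact multi-layer collapse that is optimal in the unconstrained models of~\cite{tirer,suk23} is therefore not attained by cross-entropy training on such data, however many ReLU layers come first.
\item (\emph{The last hidden layer is special}) Two unit vectors with different labels and correlation $\mu\in(0,1)$ are strictly dominantly separable, since $b_{ic}=\mu a_i$. One hidden layer can collapse on them, but the last two hidden layers of a deeper network cannot.
\item (\emph{Linear separability is not enough}) For $X_1=\{(1,0),(3,1)\}$ and $X_2=\{(0,1)\}$, the sample $(3,1)$ has $a_i=0<b_{i2}$. Collapsed two-layer networks that fit these data exist, but GF never converges to one.
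\item (\emph{Collapse need not be optimal}) The data $X_1=\{(\varepsilon,\pm1)\}$, $X_2=\{(-1,0)\}$ are strictly pole separable for $\varepsilon>0$. The margin of~\eqref{eq:form} tends to $0$ with $\varepsilon$. Three parallel paths with input weights $(0,\pm1)$ and $(-1,0)$ keep a normalized margin bounded below. So the condition for collapse cannot be read off from global optima.
\end{itemize}

\para{Convergence of GF to NC} For $L=2$, formula~\eqref{eq:form} is the limit found in~\cite{mzv}, which builds on the binary result of~\cite{phuong}. Theorems~\ref{thm:deep} and~\ref{thm:two} reach it at every depth, and on every dataset where it can be reached, up to boundary cases. They do so from a different initialization than the small one of~\cite{mzv}. Other dynamical results that include input data give approximate collapse under explicit regularization and the squared loss~\cite{jacot,wu}. We are not aware of an earlier necessary condition for collapse under GF beyond the existence of a collapsed network.

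\section{Detailed Discussions: Connecting Neural Collapse with the Geometry of the Data}
\subsection{Proof of Necessity in Deep Networks}
A neuron can be held inactive on another class only by gradient signal from that class. If the layer below is already separated, no such signal is needed, and stationarity forces it to vanish. The earlier layers then receive no signal from other classes either, so their weights are nonnegative combinations of features of a single class. Such weights cannot remove an overlap. We now make this quantitative.

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
We write $a\lesssim b$ if $a\le R^cb$ for an absolute constant $c$. Note that $R\ge2$.

\para{Step 0: basic bounds} Consider neuron $j$ of hidden layer $l$. By~\eqref{eq:stat}, the squared norms of its incoming row and of its outgoing column both equal $\sum_\alpha\lambda_\alpha[g_l^\alpha]_j[h_l^\alpha]_j$. This is the usual balancedness~\cite{du}. Call the common norm $\nu_j$, and delete the neurons with $\nu_j=0$. For a vector $a$ on layer $l$ put $|a|_\nu=\sum_j\nu_j|a_j|\le\sqrt R\,\|a\|$. We have
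\[
[h_l(x_i)]_j\le R\nu_j,\qquad |[g_l^\alpha]_j|\le R\nu_j,\qquad \ip{g_l^\alpha}{h_l^\alpha}=q_{ic}\ge1 .
\]
It follows that
\begin{equation}\label{eq:low}
|g_l^\alpha|_\nu\ge1/R,\qquad|h_l^\alpha|_\nu\ge1/R,\qquad\sum\nolimits_\alpha\lambda_\alpha\le\|W_l\|^2\le R .
\end{equation}
Let $m_{l,k}=\sum_{\alpha\in k}\lambda_\alpha h_l^\alpha$. By~\eqref{eq:stat}, each $v_j$ is orthogonal to $\one$ and $[v_j]_k\le[m_{L-1,k}]_j$. For $i\in\cI_k$ this gives $\frac12\le[f(x_i)]_k\le\ip{m_{L-1,k}}{h_{L-1}(x_i)}$, so
\begin{equation}\label{eq:mass}
\sum\nolimits_{\alpha\in k}\lambda_\alpha\ge1/(2R^2).
\end{equation}

\para{Step 1: assigning neurons to classes} In layer $L-1$, let $k(j)$ be the index of a largest entry of $v_j$. This index attains the minimum in the definition of $\delta$, and $[v_j]_{k(j)}\ge\nu_j/K$ because $v_j\perp\one$. In the other hidden layers, let $k(j)$ maximize $[m_{l,k}]_j$, and note that $\nu_j\le R\sum_k[m_{l,k}]_j$ by~\eqref{eq:stat}. In both cases $\nu_j\le R^2[m_{l,k(j)}]_j$.

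For $\alpha\in k$, let $\bar g_l^\alpha$ keep the positive entries of $g_l^\alpha$ on neurons with $k(j)=k$, and set all other entries to zero. Define the forward and backward errors
\[
E_l=\max_i\sum_{j:\,k(j)\ne y_i}\nu_j[h_l(x_i)]_j,\qquad F_l=\sum_\alpha\lambda_\alpha|g_l^\alpha-\bar g_l^\alpha|_\nu .
\]
If $y_i\ne y_{i'}$, then every neuron has $k(j)\ne y_i$ or $k(j)\ne y_{i'}$. Therefore
\begin{equation}\label{eq:EO}
O_l\le2RE_l,\qquad E_l\le R^2\max_i\sum_{k\ne y_i}\ip{m_{l,k}}{h_l(x_i)}\le R^3O_l .
\end{equation}

\para{Step 2: the last hidden layer} We show that $F_{L-1}\lesssim O_{L-2}+\delta$. Fix a neuron $j$ of layer $L-1$ with incoming row $w_j$. Put $k=k(j)$, $\delta_j=\|v_j-\nu_j\te_k\|$ and $g^\alpha=[g_{L-1}^\alpha]_j$. Then $g^\alpha\ge-2\delta_j$ for $\alpha\in k$, and $g^\alpha\le2\delta_j$ for $\alpha\notin k$. For $\alpha\notin k$ let $t_\alpha=\lambda_\alpha\sigma(-g^\alpha)$, and set $\bar t_j=\sum t_\alpha$ and $p=\sum t_\alpha h_{L-2}^\alpha$.

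If $t_\alpha>0$, the mask of neuron $j$ is $1$, so its preactivation is nonnegative. Hence $\ip{w_j}p\ge0$. On the other hand,
\[
w_j=\sum_{\alpha\in k}\lambda_\alpha g^\alpha h_{L-2}^\alpha+\sum_{\alpha\notin k}\lambda_\alpha\sigma(g^\alpha)h_{L-2}^\alpha-p .
\]
Taking the inner product with $p$ gives $\|p\|^2\le\bar t_j(R^2\nu_jO_{L-2}+2R^3\delta_j)$. Layer $L-2$ is a hidden layer, so its features are nonnegative, and~\eqref{eq:low} gives $\|p\|^2\ge|p|_\nu^2/R\ge\bar t_j^{\,2}/R^3$. Thus $\bar t_j\lesssim\nu_jO_{L-2}+\delta_j$, and
\[
F_{L-1}\le\sum\nolimits_j\nu_j(\bar t_j+2R\delta_j)\lesssim O_{L-2}+\delta .
\]

\para{Step 3: the forward error one layer below} Fix $1\le l\le L-1$, a sample $i$ and a class $k\ne y_i$. Preactivations are at most activations, so $\sum_{j:k(j)=k}\nu_j[W_lh_{l-1}(x_i)]_j\le E_l$. Substitute~\eqref{eq:stat} and replace $g_l^\alpha$ by $\bar g_l^\alpha$. Only terms $\alpha\in k$ remain, with coefficient $|\bar g_l^\alpha|_\nu$. Replace this coefficient by $|g_l^\alpha|_\nu$. Each replacement costs at most $R^2F_l$, so
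\begin{equation}\label{eq:back}
\sum_{\alpha\in k}\lambda_\alpha|g_l^\alpha|_\nu\,\ip{h_{l-1}^\alpha}{h_{l-1}(x_i)}\le E_l+2R^2F_l .
\end{equation}
For $l\ge2$ the inner products are nonnegative, and~\eqref{eq:low} and~\eqref{eq:EO} give $E_{l-1}\lesssim E_l+F_l$. For $l=1$, the weights in~\eqref{eq:back} do not depend on $i$, and they sum to at least $1/(2R^3)$ by~\eqref{eq:mass}. Dividing by their sum gives $O_0\lesssim E_1+F_1$.

\para{Step 4: the backward error one layer below} Let $2\le l\le L-1$ and $\alpha\in k$. By~\eqref{eq:stat},
\[
g_{l-1}^\alpha=\xi_{l-1}\odot\sum\nolimits_{\alpha'}\lambda_{\alpha'}\ip{g_l^{\alpha'}}{g_l^\alpha}\,h_{l-1}^{\alpha'} .
\]
Replace the inner product by $\ip{\bar g_l^{\alpha'}}{\bar g_l^\alpha}$. This changes it by at most $R(|g_l^\alpha-\bar g_l^\alpha|_\nu+|g_l^{\alpha'}-\bar g_l^{\alpha'}|_\nu)$. The new value lies in $[0,R^2]$ and vanishes unless $\alpha'\in k$. Next delete the entries of $h_{l-1}^{\alpha'}$ with $k(j)\ne k$, which changes that vector by at most $E_{l-1}$ in $|\cdot|_\nu$. The resulting sum is nonnegative and supported on neurons of class $k$. Among such vectors, $\bar g_{l-1}^\alpha$ is closest to $g_{l-1}^\alpha$. Summing over $\alpha$ with weights $\lambda_\alpha$ gives $F_{l-1}\lesssim F_l+E_{l-1}$.

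\medskip
Steps 1 and 2 give $E_{L-1}+F_{L-1}\lesssim O_{L-1}+O_{L-2}+\delta$. Steps 3 and 4 give $E_{l-1}+F_{l-1}\lesssim E_l+F_l$. The theorem follows by induction, using~\eqref{eq:EO} for $l\ge1$ and Step 3 for $l=0$.
\end{proof}

\begin{lemma}[Collapse implies self-duality]\label{lem:dual}
Let $L\ge2$, and consider a KKT point whose last hidden layer is collapsed. If neuron $j$ of this layer is active on class $k$, then $v_j=\|v_j\|\te_k$. If it is never active, then $v_j=0$.
\end{lemma}
\begin{proof}
The second claim is immediate from~\eqref{eq:stat}. For the first, let $\phi$ be the unit vector on the ray of class $k$. By~\eqref{eq:stat}, $v_j=[\phi]_jv$ on the support of $\phi$, where $v=\sum_{\alpha\in k}\lambda_\alpha\|h_{L-1}^\alpha\|(e_k-e_c)$. For $i\in\cI_k$, the output $f(x_i)$ is a positive multiple of $v$. Suppose $[v]_c<[v]_{c'}$ for two classes other than $k$. Then $q_{ic}>q_{ic'}$ for all $i\in\cI_k$, so all terms $(i,c,\xi)\in k$ have zero multiplier. This gives $[v]_c=0\ge[v]_{c'}$, a contradiction. As $v\perp\one$ and $[v]_k\ge0$, the claim follows.
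\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}(a)]
The limit direction is a KKT point. We rescale it to margin $1$ and delete its zero neurons. By Lemma~\ref{lem:dual}, $O_{L-1}+O_{L-2}+\delta=0$, so the proof above gives $E_l=F_l=0$ for all hidden layers. In particular they are all separated. By~\eqref{eq:stat}, the matrices $W_2,\dots,W_{L-1}$ are nonnegative and block diagonal, with one block per class. Each row of $W_1$ of class $k$ is a nonzero nonnegative combination of $X_k$.

Under either additional hypothesis, each such row is positive on all of $X_k$. Hence in every layer, all neurons of class $k$ are active on all of $X_k$. Since $\ip{e_k-e_c}{\te_k}=\kappa$ for all $c\ne k$, the vector $g_l^\alpha$ equals one vector $g_{l,k}\ge0$ for all $\alpha\in k$. So block $k$ of $W_l$ is $g_{l,k}m_{l-1,k}^\top$ for $l<L$, and every hidden layer is collapsed.

For $i\in\cI_k$ we have $q_{ic}=\|g_{1,k}\|^2\ip{m_{0,k}}{x_i}$. Thus $m_{0,k}$ is a positive combination of samples that minimize $\ip{m_{0,k}}{\cdot}$ on $X_k$. This is the optimality condition for the point of $\conv X_k$ closest to the origin, so $m_{0,k}$ is a positive multiple of $u_k$. Separation of layer $1$ now says that the data are pole separable.

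By balancedness, the $L$ blocks of class $k$ have a common norm $s_k$. By~\eqref{eq:mass}, every class attains the margin, so $\kappa s_k^L\gamma_k$ does not depend on $k$. Normalizing gives~\eqref{eq:form}.
\end{proof}

\subsection{Proof of Convergence in Deep Networks}
As in~\cite{mzv}, we first show that the classes separate, and then study one linear network per class. Without orthogonal separability, gradient steps on one class can activate a neuron on other classes, so the persistence of separation needs a separate argument.

We use one property of the softmax. If $\cL\le n\log K+1$, there is $B=B(n,K)$ such that, for every set $S$ of pairs $(i,c)$,
\begin{equation}\label{eq:soft}
\sum\nolimits_Sp_{ic}\big(q_{ic}-\min\nolimits_Sq\big)\le B\sum\nolimits_Sp_{ic}.
\end{equation}
This follows from $e^{-\cL}e^{-q_{ic}}\le p_{ic}\le e^{-q_{ic}}$ and $xe^{-x}\le1$.

\para{Transient analysis: inter-class separation via a convex flow} Rescale by $\hat W_1=A^{L-1}W_1$, $\hat W_l=W_l/A$ for $l\ge2$, and $\tau=A^{2L-2}t$. For large $A$ only the first layer moves on this time scale. Define
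\[
\tilde q_{ic}(W)=\kappa\rho_{y_i}\ip{\psi_{1,y_i}}{Wx_i}-\kappa\rho_c\ip{\psi_{1,c}}{\sigma(Wx_i)},\qquad
\Phi(W)=\sum_i\log\Big(1+\sum_{c\ne y_i}e^{-\tilde q_{ic}(W)}\Big).
\]
Each $\tilde q_{ic}$ is concave, so $\Phi$ is convex. Let $Z(\tau)$ be the subgradient flow of $\Phi$ from $Z(0)=M\sum_k\rho_k^{-1}\psi_{1,k}\omega_k^\top$. Let $U=\sum_k\psi_{1,k}(u_k^\circ)^\top/(\kappa\rho_k\gamma_k^\circ)$.

\begin{lemma}\label{lem:fit}
Let $L\ge2$, all $\gamma_k^\circ>0$, and $M$ large enough.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item $\Phi(Z(0))\le n\log K$ and $\Phi(Z(\tau))\to0$. For all $\tau$, every row of $Z(\tau)$ in group $k$ is positive on $X_k$.
\item Fix $T$. As $A\to\infty$, we have $\hat W_1\to Z$, $W_l-W_l(0)\to0$ for $l\ge2$, and $q_{ic}\to\tilde q_{ic}(Z)$. The convergence is uniform over $\tau\le T$ and over all solutions satisfying Assumption~\ref{ass:init}.
\item If the data are pole separable, then $\|Z\|\to\infty$ and $Z/\|Z\|\to U/\|U\|$ as $\tau\to\infty$.
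\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:fit}. For large $A$, the lemma shows that~\eqref{eq:soft} applies along the whole solution.

\para{Asymptotic analysis: separation persists and each class collapses}
\begin{proof}[Proof of Theorem~\ref{thm:deep}(b)]
Here $u_k^\circ=u_k$. Let $\hat w_j$ be the rows of $\hat W_1$. For $j$ in group $k$ put $\chi_j=\ip{\hat w_j}{u_k}$, and let $N_k$ be the sum of $\|\hat w_j-\chi_ju_k\|^2$ over that group. By strict pole separability there is $\eta>0$ such that $\chi_j>0$ and $N_k<\eta\chi_j^2$ make $\hat w_j$ positive on $X_k$ and negative on all other samples. Consider the following open conditions.
\begin{enumerate}[label=(P\arabic*),leftmargin=*,itemsep=0pt]
\item $\chi_j>0$ and $N_k<\eta\chi_j^2$ for all $k$ and all $j$ in group $k$.
\item For $1<l<L$, the entries of $W_l$ are positive in the diagonal blocks and negative elsewhere.
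\item $[v_j]_k>[v_j]_c$ for $j$ in group $k$ and $c\ne k$.
\end{enumerate}
While they hold, every hidden neuron has positive preactivation on its own class and negative preactivation on the others. The off-diagonal blocks then have zero gradient. The entries of the diagonal blocks and the differences in (P3) are nondecreasing. So (P2) and (P3) cannot be the first to fail.

Fix $k$. For $i\in\cI_k$ we have $q_{ic}=\sum_j\beta_{cj}\ip{\hat w_j}{x_i}$, summed over group $k$. The coefficients $\beta_{cj}$ come from the upper layers and are nondecreasing. At any fixed time $T$, they are at least $\beta_0=\frac\kappa2\min_{k,j}[\psi_{1,k}]_j$ once $A$ is large, where the minimum is over nonzero entries. Let $P_k=\sum_{i\in\cI_k,c}p_{ic}$. Then
\[
\frac{d\hat w_j}{d\tau}=\sum_{i\in\cI_k,c}p_{ic}\beta_{cj}x_i,\qquad\text{so}\qquad\frac{d\chi_j}{d\tau}\ge\gamma_k\beta_0P_k .
\]
Since $\gamma_ku_k\in\conv X_k$, we have $\gamma_k\sum_j\beta_{cj}\chi_j\ge\min_{i\in\cI_k}q_{ic}$. Using $\ip{u_k}{x_i}\ge\gamma_k$, and applying~\eqref{eq:soft} for each $c$, we get
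\[
\frac12\frac{dN_k}{d\tau}=\sum_{i\in\cI_k,c}p_{ic}\Big(q_{ic}-\ip{u_k}{x_i}\sum_j\beta_{cj}\chi_j\Big)\le BP_k .
\]
Put $C=2B/(\beta_0\min_k\gamma_k)$, which depends on neither $T$ nor $A$. For every $j$ in group $k$, and as long as (P1)--(P3) hold after time $T$,
\begin{equation}\label{eq:perp}
N_k(\tau)\le N_k(T)+C\chi_j(\tau),\qquad\text{hence}\qquad\frac{N_k(\tau)}{\chi_j(\tau)^2}\le\frac{N_k(T)}{\chi_j(T)^2}+\frac C{\chi_j(T)} .
\end{equation}

By Lemma~\ref{lem:fit} we can choose $T$, and then $A_0$, so that at time $T$ we have $\cL<\log2$, conditions (P1)--(P3) hold, and the last bound in~\eqref{eq:perp} is below $\eta/2$. Then (P1)--(P3) hold forever, and all hidden layers stay separated.

By~\eqref{eq:perp}, $N_k=O(\|\theta\|)$, while $\|\theta\|\to\infty$. So in any limit direction, the first-layer rows of group $k$ are nonnegative multiples of $u_k$. The middle matrices are nonnegative and block diagonal, because their off-diagonal blocks stay constant. The margin is positive, so no feature vector vanishes. All hidden layers are therefore collapsed, and part (a) gives~\eqref{eq:form}.
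\end{proof}

\subsection{Proof Sketch for Two-layer Networks}
With one hidden layer, Step 2 above does not apply, and samples of other classes can hold a neuron on the kink of the ReLU. The force needed from sample $i$ on the neurons of class $c$ is $b_{ic}$. The total force that this sample can supply is its multiplier $a_i$. Self-duality requires each class to divide its total equally among the other classes. These two constraints are the inequalities of Definition~\ref{def:dom}.

When $b\ne0$ the loss does not split by class. We compare GF directly with an explicit curve of collapsed networks, until it enters a neighborhood in which~\eqref{eq:form} is the unique maximizer of the normalized margin. The complete proof is in Appendix~\ref{app:two}.

\para{Limitations of current analysis} Our results say when GF \emph{can} collapse. Corollary~\ref{cor:iff} gives positive probability under Gaussian initialization, but we do not claim that this probability is large. The scale thresholds in Assumption~\ref{ass:init} are not quantified. Theorem~\ref{thm:two}(b) is restricted to width $K$, and its initialization uses the $K$ numbers $\gamma_k^\circ$. Convergence is left open when the separability conditions hold with equality. For $L\ge3$ we do not characterize collapse of the last hidden layer alone. In Theorem~\ref{thm:rigid} the number $R$ may grow with depth, and the rate need not be sharp. Biases beyond the first layer, skip connections and normalization are not covered.

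\section{Conclusion}
Whether GF can collapse all hidden layers of a ReLU network is decided by the position of one point per class. This condition is the same at all depths $L\ge3$, and for large samples from smooth convex classes it also governs $L=2$. Depth does not weaken it, because collapse in the last two hidden layers propagates to the input. Natural next questions are the optimal rate in Theorem~\ref{thm:rigid}, and which architectural components remove the obstruction.

\begin{thebibliography}{99}\small
\bibitem{papyan} V. Papyan, X. Y. Han and D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. \emph{PNAS}, 2020.
\bibitem{mzv} H. Min, Z. Zhu and R. Vidal. Neural collapse under gradient flow on shallow ReLU networks for orthogonally separable data. \emph{NeurIPS}, 2025. arXiv:2510.21078.
\bibitem{rangamani} A. Rangamani, M. Lindegaard, T. Galanti and T. Poggio. Feature learning in deep classifiers through intermediate neural collapse. \emph{ICML}, 2023.
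\bibitem{hesu} H. He and W. Su. A law of data separation in deep learning. \emph{PNAS}, 2023.
\bibitem{mixon} D. Mixon, H. Parshall and J. Pi. Neural collapse with unconstrained features. arXiv:2011.11619.
\bibitem{zhu} Z. Zhu, T. Ding, J. Zhou, X. Li, C. You, J. Sulam and Q. Qu. A geometric analysis of neural collapse with unconstrained features. \emph{NeurIPS}, 2021.
\bibitem{tirer} T. Tirer and J. Bruna. Extended unconstrained features model for exploring deep neural collapse. \emph{ICML}, 2022.
\bibitem{suk23} P. S\'uken\'ik, M. Mondelli and C. Lampert. Deep neural collapse is provably optimal for the deep unconstrained features model. \emph{NeurIPS}, 2023.
\bibitem{phuong} M. Phuong and C. Lampert. The inductive bias of ReLU networks on orthogonally separable data. \emph{ICLR}, 2021.
\bibitem{davis} D. Davis, D. Drusvyatskiy, S. Kakade and J. Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.}, 2020.
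\bibitem{lyuli} K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. \emph{ICLR}, 2020.
\bibitem{jacot} A. Jacot, P. S\'uken\'ik, Z. Wang and M. Mondelli. Wide neural networks trained with weight decay provably exhibit neural collapse. \emph{ICLR}, 2025.
\bibitem{wu} D. Wu and M. Mondelli. Neural collapse beyond the unconstrained features model: landscape, dynamics, and generalization in the mean-field regime. arXiv:2501.19104.
\bibitem{du} S. Du, W. Hu and J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. \emph{NeurIPS}, 2018.
\bibitem{hong} W. Hong and S. Ling. Beyond unconstrained features: neural collapse for shallow neural networks with general data. arXiv:2409.01832.
\bibitem{wp} Y. Wang and M. Pilanci. The convex geometry of backpropagation: neural network gradient flows converge to extreme points of the dual convex program. \emph{ICLR}, 2022.
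\bibitem{telgarsky} M. Telgarsky. Feature selection with gradient descent on two-layer networks in low-rotation regimes. arXiv:2208.02789.
\bibitem{suk24} P. S\'uken\'ik, C. Lampert and M. Mondelli. Neural collapse versus low-rank bias: is deep neural collapse really optimal? \emph{NeurIPS}, 2024.
\bibitem{garrod} C. Garrod, J. Keating and C. Thrampoulidis. The implicit bias of depth: from neural collapse to softmax codes. arXiv:2605.23087.
\bibitem{vss} G. Vardi, O. Shamir and N. Srebro. On margin maximization in linear and ReLU networks. \emph{NeurIPS}, 2022.
\bibitem{hardt} M. Hardt and T. Ma. Identity matters in deep learning. \emph{ICLR}, 2017.
\bibitem{jt} Z. Ji and M. Telgarsky. Gradient descent aligns the layers of deep linear networks. \emph{ICLR}, 2019.
\bibitem{bolte} J. Bolte, A. Daniilidis, A. Lewis and M. Shiota. Clarke subgradients of stratifiable functions. \emph{SIAM J. Optim.}, 2007.
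\bibitem{brezis} H. Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\end{thebibliography}

\appendix
\section{Additional Remarks and Related Works}
\paragraph{The role of the data} Hong and Ling~\cite{hong} study global minimizers of shallow networks under a penalty on the features. Collapse then reduces to whether a collapsed network exists. The three-point example in Section 3 shows that existence is not enough for GF. Wang and Pilanci~\cite{wp} analyze orthogonally separable data through convex duality. Telgarsky~\cite{telgarsky} proves margin bounds for wide two-layer networks on tight clusters, each of which has a half-space to itself. That half-space condition is the closest precursor of Definition~\ref{def:pole} that we know.

\paragraph{Optimality versus dynamics} In deep unconstrained models with many classes, collapse can lose to solutions of lower rank~\cite{suk24,garrod}. KKT points of ReLU networks need not be global optima~\cite{vss}. Neither fact affects Theorem~\ref{thm:deep}, whose two directions make no use of global optimality.

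\paragraph{Techniques} Assumption~\ref{ass:init} combines identity parametrizations~\cite{hardt} with a simplex classifier~\cite{zhu}. Bounding the component orthogonal to the max-margin direction, as in~\eqref{eq:perp}, is an idea from~\cite{jt} that is also used in~\cite{mzv}. Lemma~\ref{lem:sard} is a version of the nonsmooth Sard theorem~\cite{bolte}.

\section{Proof of Lemma~\ref{lem:fit}}\label{app:fit}
\para{Part 1} The subgradient flow of a finite convex function is unique and decreases the function~\cite{brezis}. It satisfies
\[
\Phi(Z(\tau))\le\Phi(W')+\|W'-Z(0)\|^2/(2\tau)\qquad\text{for every }W'.
\]
By uniqueness, the rows of $Z$ within each group stay equal. For $r\ge0$, the conditions on $\omega_k$ and $u_k^\circ$ give $\tilde q_{ic}(Z(0)+rU)\ge r$. Hence $\Phi(Z(0))\le n\log K$, and
\[
\Phi(Z(\tau))\le nKe^{-r}+r^2\|U\|^2/(2\tau).
\]
So $\Phi(Z(\tau))\to0$, and $\Phi<\log2$ after a time $T_0$ that does not depend on $M$.

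The speed of $Z$ is at most the Lipschitz constant of $\Phi$. The initial preactivations of group $k$ on $X_k$ are positive and proportional to $M$. For large $M$ they therefore stay positive until $T_0$. After $T_0$ all $\tilde q_{ic}$ are positive, which keeps these preactivations positive.

\para{Part 2} The rescaling does not change $f$. In the new variables, $\hat W_1$ moves along its negative subgradient, and the other $\hat W_l$ move along $A^{-2L}$ times theirs. While the upper layers stay bounded, $\hat W_1$ has bounded speed. It follows that on $[0,T]$ the matrix $\hat W_1$ is bounded and the other $\hat W_l$ move by $O(A^{-2L})$. This proves the claim about $W_l$. It also shows that for $1<l<L$ the preactivation of layer $l$ is
\begin{equation}\label{eq:pre}
\sum\nolimits_k\psi_{l,k}\ip{\psi_{1,k}}{\sigma(\hat W_1x_i)}+O(1/A).
\end{equation}

Let $2\eta>0$ be the smallest preactivation of a row of $Z$ on its own class during $[0,T]$. Consider the times before such a preactivation of $\hat W_1$ falls to $\eta$. At these times $q_{ic}=\tilde q_{ic}(\hat W_1)+O(1/A)$. Take a term $(i,c,\xi)$ and put $z=\hat W_1x_i$. By~\eqref{eq:pre}, its masks equal $1$ on all groups of class $y_i$. Its masks above layer $1$ also equal $1$ on the groups of class $c$, unless $[z]_j\le O(1/A)$ for all $j$ in group $c$.

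Up to $O(1/A)$, the gradient of this term with respect to row $j$ is therefore:
\begin{itemize}[itemsep=0pt]
\item $\kappa\rho_{y_i}[\psi_{1,y_i}]_j\,x_i$ for $j$ in group $y_i$;
\item $-\kappa\rho_c[\psi_{1,c}]_j\,\xi'_j\,x_i$ for $j$ in group $c$, where $\xi'_j\in[0,1]$ and $\xi'_j[z]_j\ge\sigma([z]_j)-O(1/A)$;
\item zero otherwise.
\end{itemize}
So for $W'$ in any fixed bounded set,
\[
\Phi(W')\ge\Phi(\hat W_1)-\Big\langle\frac{d\hat W_1}{d\tau},W'-\hat W_1\Big\rangle-O(1/A).
\]
Take $W'=Z$ and add the exact subgradient inequality for $Z$. This gives $\frac d{d\tau}\|\hat W_1-Z\|^2\le O(1/A)$. The initial distance is at most $1/A$. Hence for large $A$ the level $\eta$ is not reached before $T$, and the claim follows.

\para{Part 3} Let $\tilde p_{ic}$ be the softmax weights of $\Phi$, and let $P$ be their sum. Put $\tilde q=\min\tilde q_{ic}(Z)$ and $Y=\ip ZU/\|U\|^2$. Every supergradient of $\tilde q_{ic}$ has inner product at least $1$ with $U$, so $\|U\|^2\,dY/d\tau\ge P$.

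For $i\in\cI_k$ we have $\kappa\rho_k\ip{\psi_{1,k}}{Zx_i}\ge\tilde q$. Since $\gamma_ku_k\in\conv X_k$, this gives $\ip{\psi_{1,k}}{Zu_k}\ge\tilde q/(\kappa\rho_k\gamma_k)$. Summing over $k$ with weights $1/(\kappa\rho_k\gamma_k)$ gives $Y\ge\tilde q$, so $Y\to\infty$.

The bound~\eqref{eq:soft} also holds for $\Phi$. Once $Y\ge0$, homogeneity gives
\[
\frac12\frac d{d\tau}\|Z-YU\|^2=\sum\tilde p_{ic}\tilde q_{ic}-Y\|U\|^2\frac{dY}{d\tau}\le P(\tilde q+B-Y)\le B\|U\|^2\frac{dY}{d\tau}.
\]
Hence $\|Z-YU\|^2=O(Y)$. \qed

\section{Neural Collapse in Two-layer Networks}\label{app:two}
In this appendix $w_j$ is row $j$ of $W_1$. In Sections C.1--C.3 we write $u_k,\gamma_k$ for $u_k^\circ,\gamma_k^\circ$. Taking the inner product of~\eqref{eq:rep} with $u_k$ gives $\sum_{i\in\cI_k}a_i=1/\gamma_k$.

\subsection{Proof of Theorem~\ref{thm:two}(a)}
Let $\lambda_{ic}$ be $\kappa$ times the total multiplier of the terms $(i,c,\xi)$, and let $a_i=\sum_c\lambda_{ic}$. Take a neuron $j$ that is active on class $k$. By collapse it is active on all of $X_k$ and on no other sample. By Lemma~\ref{lem:dual} and balancedness, $v_j=\|w_j\|\te_k$. So~\eqref{eq:stat} reads
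\[
\frac{w_j}{\|w_j\|}=\sum_{i\in\cI_k}a_ix_i-\sum_{i\notin\cI_k}b_{ik}x_i,\qquad 0\le b_{ik}\le\lambda_{ik},
\]
where $b_{ik}>0$ only if $\ip{w_j}{x_i}=0$. On class $k$ the margins are proportional to $\ip{w_j}{x_i}$, so $a_i>0$ only at its minimizers. This is~\eqref{eq:rep}, so $w_j/\|w_j\|=u_k$.

Choose one such neuron for each class. The first inequality of Definition~\ref{def:dom} follows from $b_{ic}\le\lambda_{ic}$. For the second, note that $v_j$ is a positive multiple of $\sum_{i\in\cI_k,c}\lambda_{ic}(e_k-e_c)$. Since it is also a multiple of $\te_k$, we get $(K-1)\sum_{i\in\cI_k}\lambda_{ic}=\sum_{i\in\cI_k}a_i$ for each $c\ne k$. Every class has a positive multiplier and so attains the margin. This fixes the scales $s_k$. \qed

\subsection{Auxiliary lemmas}
Assume strict dominant separability. Consider the slacks $\varsigma_i=a_i-\sum_cb_{ic}$ and $\pi_{kc}=\frac1{(K-1)\gamma_k}-\sum_{i\in\cI_k}b_{ic}>0$. They satisfy $\sum_{i\in\cI_k}\varsigma_i=\sum_{c\ne k}\pi_{kc}$. For $i\in\cI_k$ define
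\[
\lambda_{ic}=b_{ic}+\varsigma_i\frac{\pi_{kc}}{\sum_{c'\ne k}\pi_{kc'}},\qquad r_i=\sum_{c\ne k}\lambda_{ic}(e_k-e_c).
\]
Then $\sum_c\lambda_{ic}=a_i$ and $\sum_{i\in\cI_k}\lambda_{ic}=\frac1{(K-1)\gamma_k}$. Also $\lambda_{ic}>b_{ic}$ whenever $a_i>0$. The total mass of the $\lambda_{ic}$ is $\Lambda=\sum_k1/\gamma_k$. From these identities and~\eqref{eq:rep}, for every $w$ that is positive on $X_k$,
\begin{equation}\label{eq:cert}
\sum_i\sigma(\ip{u_k}{x_i})\,r_i=\kappa\te_k,\qquad\sum_i\sigma(\ip w{x_i})\ip{r_i}{\te_k}\le\kappa\ip{u_k}w .
\end{equation}
Let $\bar\theta$ be the unit-norm network of width $K$ with $(w_k,v_k)=s_k(u_k,\te_k)$.

\begin{lemma}\label{lem:local}
The point $\bar\theta$ is a strict local maximizer of $q$ on the unit sphere.
\end{lemma}
\begin{proof}
For $\theta$ near $\bar\theta$, write $v_k=\beta_k\te_k+v_k^\perp+t_k\one$, with $v_k^\perp$ orthogonal to $\te_k$ and $\one$. Then $[v_k^\perp]_k=0$. Let $\zeta_k=v_k^\perp/\|v_k^\perp\|$, or $0$ if $v_k^\perp=0$. Set $\lambda'_{ic}=\lambda_{ic}+\eta a_i[\zeta_{y_i}]_c$, which replaces $r_i$ by $r_i'=r_i-\eta a_i\zeta_{y_i}$. Here $\eta>0$ is fixed so small that $\lambda'_{ic}\ge b_{ic}+\eta a_i$. The total mass is still $\Lambda$.

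Fix $k$ and put $z_i=\ip{w_k}{x_i}$. For $i\notin\cI_k$ and $\theta$ close to $\bar\theta$,
\[
\ip{r_i'}{v_k}\le-\kappa\beta_k\lambda'_{ik}+\sqrt2a_i\|v_k^\perp\|\le-\kappa\beta_kb_{ik},
\]
so $\sigma(z_i)\ip{r_i'}{v_k}\le-\kappa\beta_kb_{ik}z_i$. On class $k$ we have $z_i>0$, and
\[
\sum_{i\in\cI_k}z_i\ip{r_i'}{v_k}=\big(\kappa\beta_k-\eta\|v_k^\perp\|\big)\sum_{i\in\cI_k}a_iz_i+\Big\langle\sum_{i\in\cI_k}z_ir_i,\,v_k^\perp\Big\rangle .
\]
By~\eqref{eq:cert}, the last term is $o(\|v_k^\perp\|)$ as $\theta\to\bar\theta$. The right side is thus at most $\kappa\beta_k\sum_{i\in\cI_k}a_iz_i$. Summing over $k$,
\[
\Lambda\,q(\theta)\le\sum\lambda'_{ic}q_{ic}\le\kappa\sum\nolimits_k\beta_k\ip{u_k}{w_k}\le\tfrac\kappa2\|\theta\|^2 .
\]
Equality holds at $\bar\theta$. Conversely, equality forces $(w_k,v_k)=\beta_k(u_k,\te_k)$ with all $\gamma_k\beta_k^2$ equal, so $\theta=\bar\theta$.
\end{proof}

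\begin{lemma}\label{lem:sard}
The normalized margin $q(\theta)/\|\theta\|^2$ takes finitely many values on KKT points.
\end{lemma}
\begin{proof}
The KKT points with $q=1$ form a semialgebraic set. It has finitely many components, each connected by piecewise smooth paths. Along such a path, $\frac12\frac d{dt}\|\theta\|^2=\sum_\alpha\lambda_\alpha\frac d{dt}q_\alpha(\theta)$, and $\lambda_\alpha>0$ only where $q_\alpha(\theta)=1$. The derivative of a function vanishes almost everywhere on a level set. So $\|\theta\|$ is constant on each component.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}(b)}
\para{A reference curve} Reparametrize time by $ds=\sum p_{ic}\,dt$, and write a prime for $d/ds$. Then $\theta'$ is a convex combination of the $\nabla q_\alpha(\theta)$. We have $s\to\infty$. Otherwise $\theta$ would stay bounded, and then $\sum p_{ic}$ would be bounded below.

With $\vartheta=\kappa/\Lambda$, define $\theta^*(s)$ by
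\[
w_k^*=A\rho_k\sinh(\vartheta s)\,u_k,\qquad v_k^*=A\rho_k\cosh(\vartheta s)\,\te_k .
\]
Its margin is $q^*=\kappa A^2\sinh(\vartheta s)\cosh(\vartheta s)=\vartheta\sum_k\|w_k^*\|\|v_k^*\|$. Put $\Delta=\theta-\theta^*$, so that $\|\Delta(0)\|=O(1/A)$. Call $\theta$ \emph{active} if each $w_k$ is positive on $X_k$. Constants below do not depend on $A$.

\para{Two comparison inequalities} Suppose $\theta$ is active. For each of its terms $\alpha=(i,c,\xi)$, the mask of neuron $y_i$ is $1$, and $\ip{w_c^*}{x_i}\le0$. So $q_\alpha(\theta^*)\ge q^*$. As $q_\alpha$ is a quadratic form,
\[
\ip{\nabla q_\alpha(\theta)}\Delta=q_\alpha(\theta)-q_\alpha(\theta^*)+q_\alpha(\Delta).
\]
Averaging and using~\eqref{eq:soft}, we get
\begin{equation}\label{eq:one}
\ip{\theta'}\Delta\le q(\theta)+B-q^*+C\|\Delta\|^2 .
\end{equation}
Next, $\Lambda q(\theta)\le\sum_{k,i}\sigma(\ip{w_k}{x_i})\ip{r_i}{v_k}$. Split $v_k=v_k^*+(v_k-v_k^*)$. In the second part replace $w_k$ by $w_k^*$, at a cost of $C\|\Delta\|^2$. By~\eqref{eq:cert},
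\begin{equation}\label{eq:twoo}
q(\theta)\le\vartheta\sum_k\Big(\|v_k^*\|\ip{u_k}{w_k}+\|w_k^*\|\ip{\te_k}{v_k-v_k^*}\Big)+C\|\Delta\|^2=q^*+\ip{\theta^{*\prime}}\Delta+C\|\Delta\|^2 .
\end{equation}
Combining~\eqref{eq:one} and~\eqref{eq:twoo} gives $\frac12(\|\Delta\|^2)'\le B+2C\|\Delta\|^2$. Fix $S>0$. By Gr\"onwall's inequality, as long as $\theta$ stays active and $s\le S$,
\begin{equation}\label{eq:track}
\|\Delta(s)\|^2\le C_S(A^{-2}+s).
\end{equation}

\para{The network stays active} We have $\|w_k^*\|\ge A\rho_k\vartheta s$. If $Q\ge1$ and $Q/A^2\le s\le S$, then~\eqref{eq:track} gives $\|\Delta\|^2/\|w_k^*\|^2\le C_S'/Q$. Choose $Q$ so large that this bound keeps $w_k$ strictly positive on $X_k$.

It remains to cover $s\le Q/A^2$. Note that $A^2s=\int\sum p_{ic}\,d\tau$. For the flow $Z$ the corresponding integral diverges, because $Z$ is unbounded and its speed is at most a constant times the integrand. By Lemma~\ref{lem:fit}, for large $A$ the range $s\le Q/A^2$ therefore lies in a fixed interval $\tau\le T$, on which $\theta$ is active. So~\eqref{eq:track} holds up to $s=S$.

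\para{Convergence} Let $\theta_S=\theta^*(S)/\|\theta^*(S)\|$, which does not depend on $A$. By~\eqref{eq:track}, at $s=S$ and as $A\to\infty$, we have $\cL\to0$, $\theta/\|\theta\|\to\theta_S$ and $\tilde\gamma\to q(\theta_S)$. Moreover $\theta_S\to\bar\theta$ as $S\to\infty$.

By Lemma~\ref{lem:local}, there is a closed spherical cap centered at $\bar\theta$ on which $\bar\theta$ is the unique maximizer of $q$. By Lemma~\ref{lem:sard}, there is a number $q_0<q(\bar\theta)$ that exceeds both the values of $q$ on the boundary of the cap and all KKT values below $q(\bar\theta)$. Choose $S$, and then $A_0$, so that at $s=S$ the solution fits the data, its direction is inside the cap, and $\tilde\gamma>q_0$.

Since $\tilde\gamma$ is nondecreasing, the direction never reaches the boundary of the cap. Every limit direction is thus a KKT point in the cap with margin above $q_0$. Its margin must equal $q(\bar\theta)$, so it equals $\bar\theta$. \qed

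\subsection{Proof of Corollary~\ref{cor:large}}
Almost surely, the convex hull of the sample of class $k$ converges to $S_k$ in Hausdorff distance. So the sample poles converge to those of the $S_k$. Both strict pole separability and the failure of pole separability therefore pass to all large samples.

Suppose the $S_k$ are not pole separable, but a sequence of growing samples is dominantly separable. Eventually $b\ne0$, since $b=0$ in~\eqref{eq:rep} would make the sample pole separable. So there are classes $k\ne c$ and a sample $x_i\in X_k$ with $b_{ic}>0$, and hence $a_i>0$. This sample minimizes $\ip{u_k^\circ}\cdot$ on $X_k$, with value at least the one-vs-rest margin of $S_k$. It also maximizes $\ip{u_c^\circ}\cdot$ on $X_k$, with value $0$.

Pass to a subsequence along which $k,c$ are fixed and $(x_i,u_k^\circ,u_c^\circ)\to(x,u,u')$. Then $-u$ and $u'$ are both outer unit normals of $S_k$ at $x$, so $u'=-u$. This contradicts $\ip ux>0=\ip{u'}x$. The last claim follows from Theorems~\ref{thm:deep}(a) and~\ref{thm:two}(a). \qed

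\end{document}
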